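# When Shapley values converge to Integrated Gradients: A criterion for diverse ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the Shapley values of a nonsmooth or discontinuous model converge as its inputs are cut into small players, regardless of the cuts. Consider a semialgebraic model whose two monotone parts are continuous at the baseline and the input. Its Shapley values converge if and only if the integrated gradients of its odd part, resolved in time, converge as the line of integration approaches the segment between those points. The two limits are then equal. When the monotone parts are also continuous at the midpoint, the same criterion characterizes the existence of the asymptotic value of Kannai, Aumann and Shapley. With no algebraic hypothesis, we prove convergence whenever the segment crosses almost every level boundary at a $C^1$ point. This extends Neyman's theorem on non-atomic weighted majority games to curved boundaries. It also identifies Generalized Integrated Gradients, away from corners, as the limit of Shapley values.

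## 1 Introduction

To explain a score by Shapley values, as SHAP does (Lundberg and Lee, 2017), one must first choose the players. They may be columns, superpixels, mesh cells, or portions of these. Merrill et al. (2019) object that this choice, which is part of what they call a *lift*, is arbitrary. Their alternative, Generalized Integrated Gradients (GIG), extends Integrated Gradients (IG; Sundararajan et al., 2017) to compositions of smooth functions and trees. Their formal treatment covers discontinuities orthogonal to the axes. For curved ones they suggest assigning credit along the normal.

Game theory has a test for whether the choice of players matters: make them smaller and smaller, and ask whether the Shapley values always approach the same limit. That limit is the *asymptotic value* (Kannai, 1966; Aumann and Shapley, 1974). For $C^1$ models it exists and equals IG. Neyman (1981) proved that it exists for functions of a single variable that have bounded variation and are continuous at the endpoints. In several variables it can fail to exist for very simple functions, and to our knowledge no general criterion has been available. The question has recently returned in machine learning. Stiller et al. (2026) base mesh-independent explanations on the asymptotic value, and note that convergence has to be checked separately for nonsmooth and thresholded models.

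In this paper we prove two results. Theorem 6 shows that credit along the normal is the limit of Shapley values at every $C^1$ monotone boundary. Theorem 7 gives a necessary and sufficient condition for convergence for semialgebraic models of bounded variation, with arbitrary kinks, corners and cusps. This class contains ReLU networks, tree ensembles, and ReLU networks stacked on both and passed through a piecewise linear ECDF.

## 2 Background

### 2.1 Models

We rescale the variables so that the baseline is $0$ and the input is $\mathbf 1=(1,\dots,1)\in\mathbb R^d$. The segment between them is the *diagonal*.

**Definition 1 (Model).** A *model* is a function $f=f_1-f_2$ on $[0,1]^d$, where $f_1,f_2$ are nondecreasing in each coordinate and continuous at $0$ and $\mathbf 1$. It is *semialgebraic* if $f_1$ and $f_2$ are. We extend these functions to $\mathbb R^d$ by clipping each coordinate to $[0,1]$. The *odd part* of $f$ is
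$$f^\circ(x)=\tfrac12\big(f(x)-f(\mathbf 1-x)\big).$$
It is a model, with decomposition $f_1^\circ-f_2^\circ$.

Every Lipschitz function of $x$ and of the outputs of finitely many axis-parallel trees is a model, provided no split passes through $0$ or $\mathbf 1$. To see this, let $f_2$ be a large multiple of $\sum_i x_i+\sum(1_{x_i\ge b}+1_{x_i>b})$, where the second sum runs over the splits.

We use standard facts about semialgebraic sets (Bochnak et al., 1998). They are closed under first-order definitions. Dimension adds over fibres and does not increase under projection. The boundary of a semialgebraic subset of $\mathbb R^m$ has dimension less than $m$, and a semialgebraic function on $\mathbb R^m$ is $C^1$ off a closed set of dimension less than $m$.

### 2.2 Shapley values under refinement

Let $v$ be a game on a finite set $N$. Give the players independent uniform arrival times $t_j\in[0,1]$, and put $S_t=\{j:t_j\le t\}$. Let $F$ be the multilinear extension of $v$ (Owen, 1972). For $A\subseteq N$ define
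$$\mathrm{Sh}^\chi(v;A)=\mathbb E\sum_{j\in A}\chi(t_j)\big[v(S_{t_j})-v(S_{t_j}\setminus\{j\})\big]=\int_0^1\chi(t)\sum_{j\in A}\partial_jF(t,\dots,t)\,dt. \tag{1}$$
For $\chi\equiv1$ this is the total Shapley value of $A$. A *cutoff* is a Lipschitz function $\chi:\mathbb R\to[0,1]$ with compact support in $(0,1)$.

If $v$ is nondecreasing, nonconstant and $\{0,1\}$-valued, exactly one player $J$, the *pivot*, changes its value. Call that player's arrival time $T$. Then (1) equals $\mathbb E[\chi(T)1_{J\in A}]$.

Fix linearly independent non-atomic Borel probability measures $\mu=(\mu_1,\dots,\mu_d)$ on $[0,1]$. A finite Borel partition $\Pi$ defines a game whose players are the cells and in which a union of cells $S$ is worth $f(\mu(S))-f(0)$. Write $\mathrm{Sh}_\Pi(f;A)$ for the Shapley value of a union of cells $A$. The *mesh* of $\Pi$ is $\max_{P\in\Pi}|\mu(P)|_1$. For tabular data the $\mu_i$ have disjoint supports, and a cell inside one support is a portion of the change in one column. For images the $\mu_i$ may be overlapping masks.

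**Definition 2 (Two notions of limit).** A model has *uniform limit* $g\in\mathbb R^d$ if
$$\max_A|\mathrm{Sh}_\Pi(f;A)-g\cdot\mu(A)|\to0$$
as the mesh of $\Pi$ tends to $0$. It has *asymptotic value* $\varphi$ if, for every Borel set $A$, we have $\mathrm{Sh}_{\Pi_k}(f;A)\to\varphi(A)$ along every refining sequence of partitions that separates points and starts from $\{A,A^c\}$.

Such sequences have mesh tending to $0$, since $\mu$ is non-atomic. A uniform limit $g$ therefore gives the asymptotic value $g\cdot\mu$.

Reversing the order of arrival shows that $\mathrm{Sh}_\Pi(f;\cdot)=\mathrm{Sh}_\Pi(f^\circ;\cdot)$. This identity is classical; Fumagalli et al. (2026) use it for estimation.

### 2.3 Differential credit along a line

A *line* is a map $\ell(t)=z+t\nu$ with $z\in\mathbb R^d$ and $\nu\in[\frac12,2]^d$. We identify it with $(z,\nu)$, so the diagonal is $(0,\mathbf 1)$.

An *upper set* is a set $U\ne\emptyset,\mathbb R^d$ with $U+\mathbb R^d_+\subseteq U$. Put
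$$\tau_\nu(x)=\sup\{r:x-r\nu\in U\}.$$
This function is nondecreasing and satisfies $\tau_\nu(x+r\nu)=\tau_\nu(x)+r$. It is $2$-Lipschitz in the sup norm and jointly continuous in $(x,\nu)$. Also,
$$\{\tau_\nu>0\}\subseteq U\subseteq\{\tau_\nu\ge0\},\qquad \partial U=\{\tau_\nu=0\}.$$
A line therefore crosses $\partial U$ exactly once, at time $-\tau_\nu(z)$.

Call $y\in\partial U$ *smooth* if $\partial U$ is a $C^1$ hypersurface near $y$. It then has a normal $n(y)\ge0$ with $n(y)\cdot\mathbf 1=1$. If $\ell$ crosses at a smooth point $y$, the implicit function theorem shows that $\tau_\nu$ is $C^1$ near $\ell$, with $\nabla\tau_\nu(z)=n(y)/(n(y)\cdot\nu)$.

**Definition 3 (Line credit).** A line $\ell$ is *regular* for $f$ if, for $i=1,2$ and almost every $c$, any crossing of $\partial\{f_i>c\}$ at a time in $(0,1)$ is at a smooth point.

Let $G_\ell(1_U)$ be the vector measure on $(0,1)$ with mass $\nabla\tau_\nu(z)$ at the crossing time. It is zero if that time is outside $(0,1)$. For regular $\ell$ put
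$$G_\ell(f_i)=\int_{f_i(0)}^{f_i(\mathbf 1)}G_\ell(1_{\{f_i>c\}})\,dc,\qquad G_\ell(f)=G_\ell(f_1)-G_\ell(f_2).$$

Let $C_0$ be the space of continuous functions on $[0,1]$ that vanish at both ends.

**Lemma 4 (Basic properties).**

1. For $p\in C_0$ and regular $\ell=(z,\nu)$,
$$\int p\,dG_\ell(f)=\nabla_z\int_0^1p(t)f(z+t\nu)\,dt, \tag{2}$$
and this quantity is continuous on the set of regular lines.
2. We have $G_\ell(f_i)\ge0$ and $\nu\cdot G_\ell(f_i)=d(f_i\circ\ell)$ on $(0,1)$. Hence the measures $G_\ell(f)$ have uniformly bounded variation. If $f_1,f_2$ are continuous at $t_0\mathbf 1$, their variation on $[t_0-\eta,t_0+\eta]$ tends to $0$ as $\eta\to0$ and $\ell$ tends to the diagonal.
3. Let $f$ be semialgebraic. Let $\ell_a$ depend affinely on $a\in\mathbb R^m$, with $a\mapsto\ell_a(t)$ onto $\mathbb R^d$ for every $t\in(0,1)$. Then almost every line of the family is regular.

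*Proof.* For $1_U$, the integral on the right of (2) is $\int_{-\tau_\nu(z)}^\infty p$, with $p$ extended by zero. At a smooth crossing, its gradient is $p(-\tau_\nu(z))\nabla\tau_\nu(z)$. At a crossing time outside $(0,1)$, its gradient is zero, because $p$ vanishes there and $\tau_\nu$ is Lipschitz. In both cases the gradients at nearby lines, where defined, converge to this value. Dominated convergence in $c$ gives part 1.

Part 2 follows from $\nabla\tau_\nu\ge0$ and $\nu\cdot\nabla\tau_\nu=1$.

For part 3, the nonsmooth points of $\partial\{f_i>c\}$ form a set of dimension at most $d-2$. The pairs $(a,t)$ with $0<t<1$ and $\ell_a(t)$ in that set have dimension at most $m-1$, so they project to a null set of $a$. Now apply Fubini's theorem. ∎

By (2), $G_\ell(f)$ has density $\nabla f(\ell(t))$ where $f$ is smooth. At a simple jump it has an atom directed along the normal. For a $C^1$ function of $x$ and of tree outputs, with the diagonal crossing one split at a time, its total mass on the diagonal is exactly GIG. The device in (2), integrating before differentiating, comes from Mertens (1988) and Neyman (2001).

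## 3 Some difficult limits

A criterion has to separate functions that look very much alike. The model $\min(x_1,x_2)$ has an asymptotic value, while $\min(x_1,x_2,x_3)$ has none (Aumann and Shapley, 1974). One split $1_{x_1\ge q}$ has an asymptotic value, while the product of two splits need not (see Neyman and Smorodinsky, 2004).

Smoothness of the boundary is not enough without bounded variation.

**Example 5 (A boundary with mixed signs).** Let $\mu_1,\mu_2$ be uniform on the two halves of $[0,1]$, and let $f=1\{2x_1-x_2>\frac12\}$. This is not a model in the sense of Definition 1. Take $m$ even and $M=m^3$. Cut the first variable into $m$ intervals of mass $1/(2m)$ and $M$ intervals of mass $1/(2M)$. Cut the second into $M$ equal intervals.

A cell of the second variable never raises $f$. It lowers $f$ if exactly $m/2$ large cells precede it and, among the small cells preceding it, those of the first variable are ahead by exactly one. For arrival times in $[\frac14,\frac34]$, the second event has probability at least $cM^{-1/2}$, by the local limit theorem. The probability of the first event integrates over these times to at least $c/m$. The second variable therefore receives total credit at most $-c^2\sqrt M/m$, which tends to $-\infty$. Iterating $m\mapsto m^3$ gives a refining sequence.

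## 4 Intuitive description of the method

In a random order, the players trace a staircase from $0$ to $\mathbf 1$ that stays near the diagonal. At each level boundary the Shapley value credits the one player who steps across. The law of large numbers locates the crossing, but it does not identify that player, and the players may have very different sizes.

We compare one size class at a time. Hastening a class slightly has about the same effect as hastening, by a proportionate amount, all players of that size or smaller. We choose a shift large enough to move many players, but too small to be detected statistically. The comparison only needs the boundary to be nearly flat.

Near a corner the boundary is not nearly flat. However, the fluctuation that the staircase accumulates before a short time window is much larger than its fluctuation inside the window. It therefore usually misses the corner and meets a nearly flat piece. As a result, the Shapley value is close to an average of line credits over nearby lines. If those credits converge, so does the Shapley value.

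For the converse, we leave a few cells uncut and cut everything else finely, as in the oceanic games of Milnor and Shapley (1978). The Shapley value becomes an explicit mixture of line credits. Finite differences in the sizes of the uncut cells then recover the individual lines, up to the reflection $x\mapsto\mathbf 1-x$.

## 5 The limit of the Shapley values

**Theorem 6 (Smooth boundaries).** If the diagonal $\ell_0$ is regular for a model $f$, then $f$ has uniform limit $G_{\ell_0}(f)((0,1))$.

**Theorem 7 (Convergence criterion).** For a semialgebraic model $f$, the following are equivalent.

- **(a)** $f$ has a uniform limit.
- **(b)** For every $p\in C_0$, the vector $\int p\,dG_\ell(f^\circ)$ converges as $\ell$ tends to the diagonal through lines regular for $f^\circ$.

When they hold, the uniform limit is $\lim_\ell G_\ell(f^\circ)((0,1))$. They imply

- **(c)** $f$ has an asymptotic value.

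If $f_1$ and $f_2$ are continuous at $\frac12\mathbf 1$, all three statements are equivalent.

We proceed as follows.

1. We compute the Shapley value at a nearly flat boundary (Proposition 9).
2. We show that flatness is needed only in a thin tube (Proposition 11), and deduce Theorem 6.
3. We show that the tube of a short window avoids the corners (Lemma 14).
4. We deduce that (b) implies (a).
5. We recover (b) from (a), and from (c) under the continuity assumption.

For numbers or vectors $a_j$, we write $a(S)=\sum_{j\in S}a_j$.

### 5.1 Assigning credit at a nearly flat boundary

In this subsection $v:2^N\to\{0,1\}$ is nondecreasing, $\chi$ is a cutoff supported in $[\kappa,1-\kappa]$, and $\pi=\mathrm{Sh}^\chi(v;\cdot)$. We may assume that $v$ is not constant, since otherwise $\pi=0$. Put
$$P_{A,\eta}=\{j\in A:t<t_j\le t+\eta\},\qquad \Phi_A(\eta)=\int\chi(t)\,\mathbb E\big[v(S_t\cup P_{A,\eta})-v(S_t)\big]\,dt .$$

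**Lemma 8 (Hastening a coalition).** For $0\le\eta\le\kappa/2$,
$$|\Phi_A(\eta)-\eta\pi(A)|\le C_\chi\,\eta^2\Big(1+\sqrt{\min(|A|,|N\setminus A|)}\Big).$$

*Proof.* Differentiating the multilinear extension gives
$$\Phi_A'(\eta)=\int\chi(t)\sum_{j\in A}\partial_jF(t1_N+\eta1_A)\,dt .$$
This is the expectation of $\chi(T)1_{J\in A}$ when each $j\in A$ arrives at time $t_j-\eta$.

That random variable lies in $[0,1]$ and depends only on the arrival times clipped to $[\kappa,1-\kappa]$. For one player, the shift changes the clipped law only by moving mass $\eta$ between two atoms of mass $\kappa$. The relative entropy is thus at most $2\eta^2/\kappa$. By independence and Pinsker's inequality,
$$|\Phi_A'(\eta)-\pi(A)|\le\eta\sqrt{|A|/\kappa}.$$

Alternatively, add $\eta$ to all the shifted times. This preserves $J$ and changes $\chi(T)$ by at most $\eta\,\mathrm{Lip}(\chi)$. Now only the players outside $A$ are shifted, so the same argument applies with $N\setminus A$. Integrate the better of the two bounds in $\eta$. ∎

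**Proposition 9 (Nearly weighted games).** For all $\gamma>0$ and $\Lambda\ge1$ there is $\varepsilon>0$, and then for every cutoff $\chi$ there is $\Delta>0$, with the following property. Suppose that $0\le w_j\le s_j\le\Delta$, $w(N)=1$ and $s(N)\le\Lambda$. Put $w^\pm=w\pm\varepsilon s$, and suppose that
$$v(S\cup P)\le v(S\cup P')\quad\text{whenever }P,P'\subseteq N\setminus S\text{ and }w^+(P)<w^-(P'). \tag{3}$$
Then $|\pi(A)-w(A)\pi(N)|\le\gamma$ for all $A\subseteq N$.

*Proof.* Assume $\gamma<1$, and put $\sigma=\gamma/2$ and $\varepsilon=\sigma^4/(32\Lambda^2)$. Constants $C$ depend only on $\gamma,\Lambda,\chi$. We take $\Delta$ small in terms of these. Define
$$\theta_k=2^{-k}\Delta,\qquad R_k=\{j:s_j\le\theta_k\},\qquad N_k=R_k\setminus R_{k+1}.$$
Let $k_*$ be the first index with $w(R_{k_*})<\sigma$. For $k<k_*$ put $\rho_k=\pi(R_k)/w(R_k)$.

*One size class.* Fix $k<k_*$ and $A\subseteq N_k$. Write $\theta=\theta_k$ and $R=R_k$, and set
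$$\eta=\theta^{3/4},\qquad \zeta=\theta^{1/10},\qquad r_\pm=\frac{w^\pm(A)\pm3\zeta}{w^\mp(R)} .$$
Since $w^\mp(R)\ge\sigma/2$, we have $r_\pm\le C$.

Let $B\subseteq R$ and $0\le r\le C$. The variable $w^\pm(P_{B,r\eta})$ is a sum of independent terms bounded by $2\theta$. Its mean is $r\eta\,w^\pm(B)$ and its variance is at most $C\eta\theta$. By Bernstein's inequality, it is within $\eta\zeta$ of its mean except with probability
$$2\exp\big(-\eta\zeta^2/(C\theta)\big)=2\exp\big(-\theta^{-1/20}/C\big)=O(\theta).$$
Outside an event of probability $O(\theta)$, we therefore have $w^+(P_{A,\eta})<w^-(P_{R,r_+\eta})$. Condition (3) gives
$$\Phi_A(\eta)\le\Phi_R(r_+\eta)+C\theta .$$
If $r_->0$, the same reasoning gives $\Phi_R(r_-\eta)\le\Phi_A(\eta)+C\theta$.

Both $A$ and $N\setminus R$ have at most $2\Lambda/\theta$ elements. Apply Lemma 8 and divide by $\eta$ to obtain
$$r_-\pi(R)-C\theta^{1/4}\le\pi(A)\le r_+\pi(R)+C\theta^{1/4}.$$
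The lower bound is trivial when $r_-\le0$. Moreover,
$$|r_\pm-w(A)/w(R)|\le4\Lambda\sigma^{-2}\varepsilon s(A)+6\zeta/\sigma .$$
It follows that
$$|\pi(A)-\rho_kw(A)|\le e_k:=4\Lambda\sigma^{-2}\varepsilon\,s(N_k)+C\theta_k^{1/10}. \tag{4}$$

*All classes.* For small $\Delta$ we have $e:=\sum_ke_k\le\sigma^2/4$. For $k+1<k_*$,
$$w(R_{k+1})(\rho_{k+1}-\rho_k)=\rho_kw(N_k)-\pi(N_k).$$
So (4) gives $|\rho_k-\rho_0|\le e/\sigma$ for all $k<k_*$, where $\rho_0=\pi(N)$. Summing (4) over the classes yields
$$|\pi(A)-w(A)\pi(N)|\le e+e/\sigma\le\sigma/2\qquad\text{for }A\subseteq N\setminus R_{k_*}.$$
The choice $A=N\setminus R_{k_*}$ shows that $\pi(R_{k_*})\le3\sigma/2$. Since also $w(R_{k_*})<\sigma$, the error for an arbitrary $A$ is at most $2\sigma$. ∎

### 5.2 Isolating a crossing

For a finite family of vectors $(a_j)_{j\in W}$, define the ellipsoid
$$\mathcal E_W=\Big\{\sum_{j\in W}c_ja_j:\sum c_j^2\le1\Big\}.$$
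Its support function is $u\mapsto(\sum_j(u\cdot a_j)^2)^{1/2}$. It is the unit ball of a Euclidean norm $\|\cdot\|_W$ on its span. In that norm $\sum_j a_j\otimes a_j$ is the identity, so $\sum_j\|a_j\|_W^2\le d$.

**Definition 10 (Flatness).** Let $n\ge0$ with $n\cdot\nu=1$, and put
$$H(x)=\max\{n'\cdot x:n'\ge0,\ |n'-n|_\infty\le\varepsilon\}.$$
An upper set $U$ is *$(\varepsilon,n)$-flat* on $Z\subseteq\mathbb R^d$, in direction $\nu$, if $\tau_\nu(x)-\tau_\nu(y)\le H(x-y)$ for all $x,y\in Z$.

This holds if $Z$ is convex and $\tau_\nu$ is $C^1$ near $Z$ with $|\nabla\tau_\nu-n|_\infty\le\varepsilon$ on $Z$. The defining inequality is preserved under limits in $x,y,n,\nu$.

**Proposition 11 (Flatness in a tube suffices).** For every $\gamma>0$ there are $\varepsilon>0$ and $L\ge1$, and then for every cutoff $\chi$ there is $\Delta>0$, with the following property. Let $a_j\in\mathbb R_+^d$, $j\in W$, satisfy $|a_j|_1\le\Delta$ and $\nu:=a(W)\in[\frac12,2]^d$. Let $U$ be $(\varepsilon,n)$-flat in direction $\nu$ on the tube
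$$Z=z+\mathbb R\nu+L\mathcal E_W .$$
Put $v(S)=1_U(z+a(S))$ and $t_*=-\tau_\nu(z)$. Then
$$|\mathrm{Sh}^\chi(v;A)-\chi(t_*)\,n\cdot a(A)|\le\gamma\qquad\text{for all }A\subseteq W.$$

*Proof.* The process $(a(S_t)-t\nu)/(1-t)$ is a martingale. Doob's inequality on $[0,\frac12]$, together with time reversal, gives
$$\mathbb E\sup_t\|a(S_t)-t\nu\|_W^2\le8d .$$
So, except with probability $8d/L^2$, we have $a(S_t)-t\nu\in L\mathcal E_W$ for all $t$. On this event the staircase $z+a(S_t)$ stays in $Z$, and any pivot time is within $2L\sqrt{2d\Delta}$ of $t_*$. If there is no pivot, then $\chi(t_*)=0$. Without using flatness, we obtain
$$|\mathrm{Sh}^\chi(v;W)-\chi(t_*)|\le8d/L^2+2L\sqrt{2d\Delta}\;\mathrm{Lip}(\chi). \tag{5}$$

Next form the McShane extension
$$\tau'(x)=\inf_{y\in Z}\,[\tau_\nu(y)+H(x-y)].$$
Since $H$ is sublinear, $\tau'$ is finite, equals $\tau_\nu$ on $Z$, and satisfies $\tau'(x)-\tau'(y)\le H(x-y)$ everywhere. In particular, $\tau'$ is nondecreasing and
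$$|\tau'(x+b)-\tau'(x)-n\cdot b|\le\varepsilon|b|_1 .$$

The upper set $U'=\{\tau'>0\}\cup((U\cap Z)+\mathbb R^d_+)$ lies in $\{\tau'\ge0\}$ and agrees with $U$ on $Z$. The game $v'(S)=1_{U'}(z+a(S))$ therefore satisfies (3), with $w_j=n\cdot a_j$, $s_j=2|a_j|_1$ and $\Lambda=4d$. Also,
$$|\mathrm{Sh}^\chi(v;A)-\mathrm{Sh}^\chi(v';A)|\le8d/L^2\qquad\text{for every }A .$$
Apply Proposition 9 to $v'$ with accuracy $\gamma/3$, take $24d/L^2\le\gamma/3$, and use (5) with $\Delta$ small. ∎

**Corollary 12 (Regular lines).** Let $\ell=(z,\nu)$ be regular for $f$, and let $\chi$ be a cutoff. For vectors $a_j\ge0$ with sum $\nu$, put $v_i(S)=f_i(z+a(S))$. As $\max_j|a_j|_1\to0$,
$$\max_A\Big|\mathrm{Sh}^\chi(v_i;A)-a(A)\cdot\int\chi\,dG_\ell(f_i)\Big|\to0 .$$

*Proof.* By dominated convergence it suffices to treat $U=\{f_i>c\}$ for almost every $c$. If the crossing time is outside $(0,1)$, use (5) with $L$ large. Otherwise $\nabla\tau_\nu$ is continuous near $z$ and constant in direction $\nu$. The radius of the tube tends to $0$, so Proposition 11 eventually applies, for any $\gamma$, with $n=\nabla\tau_\nu(z)$. ∎

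*Proof of Theorem 6.* Apply Corollary 12 to the diagonal. The remaining credit $\mathrm{Sh}^{1-\chi}(v_i;A)$ is nonnegative. Its total over all players tends to
$$f_i(\mathbf 1)-f_i(0)-\int\chi\,d(f_i\circ\ell_0).$$
This tends to $0$ as $\chi\uparrow1_{(0,1)}$, by continuity at the endpoints. ∎

### 5.3 Avoiding the corners

The following two lemmas are affinely invariant. We need this because a partition can produce fluctuations of very different sizes in different directions.

**Lemma 13 (Nested sumsets).** For $d,D\ge1$ there is $c>0$ with the following property. For $1\le k\le D$, let $y_{k,0}=0$ and $y_{k,1},\dots,y_{k,d}\in\mathbb R^d$. Suppose that the sets $K_k=\mathrm{conv}\{\pm y_{k,i}\}_i$ have nonempty interior and satisfy $K_1\subseteq\dots\subseteq K_D$. Let
$$\Gamma=\Big\{x_0+\sum_ky_{k,i_k}:0\le i_k\le d\Big\}.$$
Then, for every nonzero polynomial $Q$ of degree at most $D$, there is $x\in\Gamma$ such that $Q$ has no zero in $x+cK_1$.

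*Proof.* Let $x=x_0+\sum_ky_{k,i_k}$ maximize $|Q|$ on $\Gamma$, and put $M=|Q(x)|$. We show by downward induction on $k$ that
$$|\partial_{u_1}\cdots\partial_{u_k}Q|\le C_kM\quad\text{on }x+2DK_k,\quad\text{whenever }u_l\in K_l\text{ for }l\le k.$$

By multilinearity we may take each $u_l$ among the $y_{l,i}$. Consider the $k$-fold difference of $Q$ with steps $u_1,\dots,u_k$ at the point $x-\sum_{l\le k}y_{l,i_l}$. It uses only points of $\Gamma$, so its absolute value is at most $2^kM$. It is also an average of the derivative in question over a parallelepiped inside $x+2DK_k$.

For $k=D$ that derivative is constant. For $k<D$ it varies by at most $4DC_{k+1}M$ on $x+2DK_k$, by the induction hypothesis and the inclusion $K_k\subseteq K_{k+1}$. This proves the claim.

If $M=0$, the case $k=1$ would make $Q$ vanish on an open set. So $M>0$, and $c=1/(2C_1)$ works. ∎

The next proof uses the Littlewood–Offord inequality of Erdős (1945): if $m$ of the numbers $|c_j|$ are at least $\frac14$, a randomly signed sum of the $c_j$ lies in a given interval of length $b\ge1$ with probability $O(b/\sqrt m)$. Its last step is a decoupling argument of the kind used by Costello et al. (2006). Fox et al. (2023) study the related probability of lying exactly on a given set.

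**Lemma 14 (Short windows avoid hypersurfaces).** For all $d,D,L\ge1$ and $\kappa,\gamma\in(0,\frac12)$ there is $\delta>0$ with the following property. Give any finite family of vectors $a_j\in\mathbb R^d$ independent uniform arrival times. Let $I\subseteq[\kappa,1-\kappa]$ be an interval of length at most $\delta$. Let $W$ be the set of players arriving in $I$, and let $X$ be the sum of the vectors arriving before $I$. Let $Q$ be a nonzero polynomial of degree at most $D$ that depends only on $W$. Then
$$\Pr\big(\mathcal E_W\text{ has nonempty interior and }Q\text{ has a zero in }X+L\mathcal E_W\big)\le\gamma .$$

*Proof.* Let $B,B'$ be the sets of players arriving in two disjoint sets of times, of lengths $\beta,\beta'$. We claim that
$$\Pr(\mathcal E_B\not\subseteq\mathcal E_{B'})\le2d\beta/\beta'. \tag{6}$$
Given $B\cup B'$, the sum $\sum_{j\in B}\|a_j\|^2_{B\cup B'}$ has mean at most $d\beta/\beta'$. When that sum is at most $\frac12$, the squared support function of $\mathcal E_B$ is at most half that of $\mathcal E_{B\cup B'}$. Then $\mathcal E_B\subseteq\mathcal E_{B'}$, so Markov's inequality proves (6).

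Put $\eta=(\gamma/2)^{(d+1)^D}$. Choose $L'\ge\max(1,L/c)$ with $Dd^2/L'^2\le\eta/2$, where $c$ comes from Lemma 13. An integer $M$ will be chosen below in terms of $d,D,L',\eta$. Set
$$\delta_D=\kappa/D,\qquad \delta_{k-1}=\frac{\gamma\,\delta_k}{4dDM^2},\qquad\delta=\delta_0 .$$

For $1\le k\le D$ and $1\le m\le M$, choose disjoint sets of times of length $\delta_k/M$. Place half of each in $[0,\kappa)$ and half in $(1-\kappa,1]$. Let $B_{k,m}$ be the corresponding sets of players. Put $B_k=\bigcup_mB_{k,m}$ and $B_0=W$. By (6), except with probability $\gamma/2$,
$$\mathcal E_{B_{k-1}}\subseteq\mathcal E_{B_{k,m}}\qquad\text{for all }k,m. \tag{7}$$

Condition on $W$, on the sets $B_{k,m}$, and on the times of all other players. Assume that (7) holds and that $\mathcal E_W$ has nonempty interior. Now $Q$ is fixed, and $X=x_0+Y_1+\dots+Y_D$, where $Y_k$ is the sum over a uniformly random subset of $B_k$. The $Y_k$ are independent.

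Take independent copies $Y_k^0,\dots,Y_k^d$ of each $Y_k$. Put $y_{k,i}=Y_k^i-Y_k^0$, and define $K_k$ as in Lemma 13. We claim that, except with probability $\eta$,
$$L'\mathcal E_{B_{k-1}}\subseteq K_k\subseteq L'\mathcal E_{B_k}\qquad\text{for all }k. \tag{8}$$

Since $\mathbb E\|y_{k,i}\|_{B_k}^2\le d$, the right inclusions fail with probability at most $\eta/2$.

For the left inclusions, fix $k$ and $i$. Using only the vectors $y_{k,l}$ with $l\ne i$, choose $u_i$ orthogonal to all of them, normalized so that $\sum_{j\in B_{k-1}}(u_i\cdot a_j)^2=1$. Condition on all copies except $Y_k^i$. Then $u_i\cdot y_{k,i}$ is a constant plus $M$ independent randomly signed sums, one for each $B_{k,m}$.

By (7), each of these sums has variance at least $\frac14$. By the Paley–Zygmund inequality, each has absolute value at least $\frac14$ with probability at least $\frac3{16}$. Conditioning on their absolute values and applying Erdős's inequality gives
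$$\Pr(|u_i\cdot y_{k,i}|\le dL')=O(dL'/\sqrt M).$$
Choose $M$ so that this is at most $\eta/(2dD)$.

If $|u_i\cdot y_{k,i}|>dL'$ for every $i$, then the $y_{k,i}$ form a basis. In that basis every point of $L'\mathcal E_{B_{k-1}}$ has coordinates of absolute value at most $1/d$, and so lies in $K_k$. This proves (8).

Call a point $x$ *bad* if $Q$ has a zero in $x+L\mathcal E_W$. Under (8), Lemma 13 shows that one of the $(d+1)^D$ points $x_0+\sum_kY_k^{i_k}$ is not bad. On the other hand, Jensen's inequality, applied once for each $k$, shows that all of them are bad with probability at least $\Pr(X\text{ is bad})^{(d+1)^D}$. Hence the conditional probability that $X$ is bad is at most $\gamma/2$. ∎

### 5.4 From line credit to Shapley values

We prove that (b) implies (a). Replacing $f$ by $f^\circ$, we assume that $\int p\,dG_\ell(f)$ converges for every $p\in C_0$.

Call $t$ a *continuity time* if $f_1,f_2$ are continuous at $t\mathbf 1$. By monotonicity, all but countably many times qualify. By Lemma 4(2), $G_\ell(f)(I)$ converges for every interval $I$ whose ends are continuity times. In particular, $g=\lim G_\ell(f)((0,1))$ exists.

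Fix $\gamma\in(0,\frac12)$, and take $\varepsilon,L$ from Proposition 11. Constants $C$ depend only on $d$ and $f$.

*The corners.* Cut the simplex of normals into finitely many semialgebraic pieces. Make them so small that, for every $\nu\in[\frac12,2]^d$, the vector $n/(n\cdot\nu)$ varies by at most $\varepsilon$ on each piece, in the sup norm.

For $U=\{f_i>c\}$, let $\Sigma_U\subseteq\partial U$ consist of the nonsmooth points and the points at which the piece containing the normal is not locally constant. Then $\dim\Sigma_U\le d-2$. So the sets $\Sigma_U+\mathbb R\nu$ have empty interior, and they form a semialgebraic family in $(c,\nu)$.

Each of these sets lies in the zero set of a nonzero polynomial of degree at most some $D$, independent of $i,c,\nu$. Indeed, take a quantifier-free description of the family, and multiply those of its polynomials that do not vanish identically at the given parameters.

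Suppose that a tube with direction $\nu$ misses $\Sigma_U$. Its intersection with $\partial U$ is its image under $x\mapsto x-\tau_\nu(x)\nu$, and so is connected. All normals there lie in one piece. Hence $U$ is $(\varepsilon,\nabla\tau_\nu(x))$-flat on the tube, for any point $x$ of the tube.

*The chords.* Choose $\kappa>0$ so that, for $i=1,2$, the levels $c\in(f_i(0),f_i(\mathbf 1))$ whose diagonal crossing time is outside $[2\kappa,1-2\kappa]$ have measure at most $\gamma$. Take $\delta\le\kappa$ from Lemma 14. Cut $(0,1]$ into finitely many half-open *windows* of length at most $\delta$, with continuity times as ends.

Consider a sequence of partitions $\Pi$ with mesh $\Delta\to0$, and let $a_j$ be the $\mu$-measures of the cells. These vectors may fail to span $\mathbb R^d$. We therefore add $\lceil1/\Delta\rceil$ auxiliary copies of $\lambda e_l$ for each standard basis vector $e_l$, with independent arrival times. Here $\lambda\le\Delta^2$ runs through a sequence tending to $0$. The auxiliary vectors take no part in the game.

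For a window $I=(\alpha,\beta]$, let $W$ be the set of real players arriving in $I$, and let $X$ be the sum of their predecessors' vectors up to time $\alpha$. Define $W_\lambda$ and $X_\lambda$ in the same way, with the auxiliary vectors included. Let $\xi$ be an independent uniform point of the Euclidean unit ball. The *chord* $\ell_I$ is the line
$$\nu_\lambda=a(W_\lambda)/|I|,\qquad z_\lambda=X_\lambda+\lambda\xi-\alpha\nu_\lambda .$$

Let $\mathcal G$ be the event that every window receives a copy of every $\lambda e_l$ and has $a(W)/|I|\in[\frac23,\frac32]^d$. As $\Delta\to0$, we have $\Pr(\mathcal G)\to1$, and all chords tend to the diagonal in probability, uniformly in $\lambda$. On $\mathcal G$, for small $\Delta$, the chords are almost surely regular by Lemma 4(3). Define
$$\overline G(\,\cdot\,)=\mathbb E\Big[1_{\mathcal G}\sum_IG_{\ell_I}(\,\cdot\,)(I)\Big].$$
By our assumption, $\overline G(f)\to g$ as $\Delta\to0$, uniformly in $\lambda$.

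*One level.* Fix $U=\{f_i>c\}$ whose diagonal crossing time $t_c$ lies in $[2\kappa,1-2\kappa]$ and in the interior of a window $I=(\alpha,\beta]$. We claim that
$$\limsup_{\Delta\to0}\ \limsup_{\lambda\to0}\ \max_A\big|\mathrm{Sh}_\Pi(1_U;A)-\mu(A)\cdot\overline G(1_U)\big|\le C\gamma. \tag{9}$$

Put $n_\lambda=\nabla\tau_{\nu_\lambda}(z_\lambda)$ on $\mathcal G$, and $n_\lambda=0$ otherwise. With probability tending to $1$, every chord crosses $\partial U$ at a time in $I$. Thus $\overline G(1_U)=\mathbb E\,n_\lambda+o(1)$.

Let $\mathcal F_\lambda$ be the event that $\mathcal G$ holds and the tube $X_\lambda+\mathbb R\nu_\lambda+L\mathcal E_{W_\lambda}$ misses $\Sigma_U$. Lemma 14 gives $\Pr(\mathcal F_\lambda)\ge1-\gamma-o(1)$. On $\mathcal F_\lambda$ this tube contains the chord, so $U$ is $(\varepsilon,n_\lambda)$-flat on it.

Suppose that an outcome lies in $\mathcal F_\lambda$ along a subsequence $\lambda\to0$ on which $n_\lambda\to n$. Since $\mathcal E_W\subseteq\mathcal E_{W_\lambda}$, we may pass to the limit. We find that $U$ is $(\varepsilon,n)$-flat on $X+\mathbb R\nu+L\mathcal E_W$, where $\nu=a(W)/|I|$.

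Let $\mathcal H$ be the $\sigma$-field generated by $\xi$ and the window of each arrival. Given $\mathcal H$, the players of $W$ arrive independently and uniformly in $I$. Rescale space and time by $1/|I|$, and choose a cutoff $\chi$ equal to $1$ near $(t_c-\alpha)/|I|$. The rescaled crossing time $t_*=-\tau_\nu(X)/|I|$ satisfies $\chi(t_*)=1$ with probability tending to $1$.

On that event, for small $\Delta$, we apply Proposition 11 to each limit $n$ obtained above. Using it for both $A\cap W$ and $W$ removes the cutoff at the cost of another $\gamma$. This gives
$$\limsup_{\lambda\to0}\ 1_{\mathcal F_\lambda}\max_A\Big|\Pr(J\in A\mid\mathcal H)-n_\lambda\cdot\frac{a(A\cap W)}{|I|}\Big|\le2\gamma .$$
A variance computation also gives
$$\mathbb E\,\big|a(A\cap W)/|I|-\mu(A)\big|_1\le C\sqrt{\Delta/|I|},$$
uniformly in $A$. Since $n_\lambda$ is bounded, taking expectations and using Fatou's lemma proves (9).

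*All levels.* The quantity inside the limits in (9) is always at most $C$. The levels we excluded have measure at most $\gamma$, because the ends of the windows are continuity times. Integrate over $c$, use Fatou's lemma again, and subtract the results for $f_1$ and $f_2$. We obtain
$$\limsup_{\Delta\to0}\max_A|\mathrm{Sh}_\Pi(f;A)-g\cdot\mu(A)|\le C\gamma .$$
Since $\gamma$ was arbitrary, (a) holds with limit $g$. ∎

### 5.5 From Shapley values to line credit

Assume (a) or (c). Replacing $f$ by $f^\circ$, we may assume that $f(\mathbf 1-x)=-f(x)$. Fix Borel sets $A_1,\dots,A_d$ whose measures $\mu(A_l)$ form a basis. Let $\varepsilon>0$. We first choose cones $\mathcal C_1,\dots,\mathcal C_r$ that will contain the measures of the uncut cells.

*Under (a).* Let $g$ be the uniform limit, and let $\Pi_0$ be the partition generated by the $A_l$. Take $r=1$, and let $\mathcal C_1$ be the convex cone generated by the measures of the cells of $\Pi_0$.

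*Under (c).* Define $g$ by $g\cdot\mu(A_l)=\varphi(A_l)$. There is a partition $\Pi_0$, in which each $A_l$ is a union of cells, such that every refinement $\Pi$ satisfies
$$|\mathrm{Sh}_\Pi(f;A_l)-g\cdot\mu(A_l)|\le\varepsilon\qquad\text{for all }l.$$
Otherwise, alternating bad refinements with dyadic refinements would contradict (c).

Choose $d$ cells of $\Pi_0$ whose measures form a basis. By Carathéodory's theorem, $\mathbf 1$ minus the sum of these measures is a nonnegative combination of the measures of $d$ cells. Take $r=2d$, and let the $\mathcal C_i$ be the rays through these $2d$ measures, with repetitions allowed.

In both cases $\mathbf 1$ is interior to $\mathcal C_1+\dots+\mathcal C_r$, and $r$ does not depend on $\varepsilon$.

*Notation.* Write $[u,u']$ for the line from $u$ to $\mathbf 1-u'$. Its point at time $t$ is $t\mathbf 1+(1-t)u-tu'$. Introduce commuting symbols $\mathsf x^u,\mathsf y^{u'}$ whose vector exponents add under multiplication. For polynomials $p(t)$ put
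$$\langle p\,\mathsf x^u\mathsf y^{u'}\rangle=\int p\,dG_{[u,u']}(f),$$
and extend linearly. This is defined when the lines involved are regular. Since $f$ is odd, (2) gives
$$\langle p(t)\,\mathsf x^u\mathsf y^{u'}\rangle=\langle p(1-t)\,\mathsf x^{u'}\mathsf y^{u}\rangle\qquad(p\in C_0). \tag{10}$$
Finally, put
$$\mathsf b_a=t\,\mathsf x^a+(1-t)\,\mathsf y^a,\qquad\mathsf d_a=\mathsf x^a-\mathsf y^a .$$
We say that such a factor has *type $i$* if its parameter $a$ ranges over $\mathcal C_i$.

**Lemma 15 (A few uncut cells).** Let $a_1,\dots,a_m$, each in one of the cones, tend to $0$ through values for which all lines $\ell_S=[a(S),a(S^c)]$, $S\subseteq\{1,\dots,m\}$, are regular. Then
$$\limsup|\langle\mathsf b_{a_1}\cdots\mathsf b_{a_m}\rangle-g|\le C\varepsilon,$$
where $C$ depends only on the basis $(\mu(A_l))_l$.

*Proof.* By Lyapunov's theorem, a Borel set $P$ has a subset of measure $s\mu(P)$ for each $s\in[0,1]$. So there are disjoint sets $P_j$ with $\mu(P_j)=a_j$. Under (c), we take each inside a single cell of $\Pi_0$. Keep the $P_j$ as cells, and cut what remains of each cell of $\Pi_0$ more and more finely.

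Put $A_l'=A_l\setminus\bigcup_jP_j$ and $\beta_S(t)=t^{|S|}(1-t)^{m-|S|}$. In (1), condition on which uncut cells have arrived. By Corollary 12, the $\chi$-weighted Shapley value of $A_l'$ for $f_i$ converges to
$$\mu(A_l')\cdot\sum_S\int\chi\beta_S\,dG_{\ell_S}(f_i).$$

The credit not yet counted consists of the credit of the uncut cells and the $(1-\chi)$-weighted credit of the other cells. It is nonnegative for $f_i$. By efficiency and Lemma 4(2), after refining and then letting $\chi\uparrow1_{(0,1)}$, its total is
$$f_i(\mathbf 1)-f_i(0)-\sum_S\int_{(0,1)}\beta_S\,d(f_i\circ\ell_S).$$
This tends to $0$ with the $a_j$. Indeed, $\sum_S\beta_S=1$, and each measure $d(f_i\circ\ell_S)$ converges weakly to the corresponding measure on the diagonal, with no loss of mass at the endpoints.

Under either (a) or (c), it follows that
$$|\mu(A_l)\cdot(\langle\mathsf b_{a_1}\cdots\mathsf b_{a_m}\rangle-g)|\le\varepsilon+o(1)\qquad\text{for each }l. \qquad∎$$

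An *expression* is a fixed formula in these symbols with finitely many vector parameters, each ranging over $\mathbb R^d$ or over one of the cones. Call an expression $\omega$ *negligible* if $\limsup|\langle\omega\rangle|\le C\varepsilon$ as its parameters tend to $0$ through values at which its lines are regular. The constant $C$ may depend on the formula, but not on $\varepsilon$ or on the cones. Parameters of $\mathsf b$ and $\mathsf d$ factors always range over the cones.

Let $\mathcal P$ be the set of polynomials divisible by
$$t(1-t)\,\big[t^2(1-t)^2(1-2t)\big]^{r-1}.$$

**Lemma 16 (Producing time weights).** Let $\omega$ be a product of $\mathsf b$ and $\mathsf d$ factors, with $k_i$ factors $\mathsf d$ of type $i$. Let $0\ne p\in\mathcal P$. Suppose that $k_{i_0}\ge\deg p$ for some $i_0$, and that $k_i\in\{0,2,3,4\}$ for $i\ne i_0$. Then $p\,\omega$ is negligible.

*Proof.* Put $m_k(t)=t(1-t)^k+(1-t)(-t)^k$. We have
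$$\mathsf x^a=\mathsf b_a+(1-t)\mathsf d_a,\qquad\mathsf y^a=\mathsf b_a-t\,\mathsf d_a. \tag{11}$$
Let $a_1,\dots,a_k$ lie in one cone, with $k\ge2$. Expanding $t\prod_j(\mathsf x^{a_j}-\mathsf b_{a_j})+(1-t)\prod_j(\mathsf y^{a_j}-\mathsf b_{a_j})$ in two ways gives
$$m_k\,\mathsf d_{a_1}\cdots\mathsf d_{a_k}=\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\,\mathsf b_{a(S)}\prod_{j\notin S}\mathsf b_{a_j}. \tag{12}$$
The coefficients on the right sum to zero. By Lemma 15, any product of $\mathsf b$ factors and one or more expressions (12) is therefore negligible.

By (10), we may symmetrize $p$ so that $p(1-t)=(-1)^{\sum_ik_i}p(t)$. This keeps $p$ in $\mathcal P$ and leaves $\langle p\,\omega\rangle$ unchanged.

Let $q$ be the product, over $i\ne i_0$, of $1$, $m_2$, $m_3$ or $m_2^2$, according as $k_i$ is $0$, $2$, $3$ or $4$. Here $m_2=t(1-t)$ and $m_3=t(1-t)(1-2t)$. Write $k=k_{i_0}$. Then $p/q$ is a polynomial of degree at most $k$. It vanishes at $0$ and $1$, and it has parity $(-1)^k$ under $t\mapsto1-t$.

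Expanding in the Bernstein basis of degree $k+1$ shows that $p/q$ is a linear combination of the polynomials
$$t^{l+1}(1-t)^{k-l}+(-1)^kt^{k-l}(1-t)^{l+1}=m_2^l\,m_{k-2l},\qquad 0\le l\le k/2-1 .$$
So $p\,\omega$ is a linear combination of products of the kind just shown to be negligible. ∎

The last lemma is a finite-difference argument in the tradition of the Darmois–Skitovich theorem (see Ghurye and Olkin, 1962).

**Lemma 17 (Isolating lines).** For every nonempty $\mathcal T\subseteq\{1,\dots,r\}$ and every $p\in\mathcal P$, the expression
$$p\,\mathsf x^u\mathsf y^{u'}\prod_{i\in\mathcal T}\mathsf d_{h_i},\qquad u,u'\in\mathbb R^d,\ h_i\in\mathcal C_i,$$
is negligible.

*Proof.* We use downward induction, assuming the statement for all strictly larger sets of types. Fix $i_0\in\mathcal T$ and $p\neq0$. Let $\omega$ be a product of $\mathsf d$ factors with separate parameters: $\deg p+2r$ of type $i_0$, and two of each other type in $\mathcal T$.

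*The expression $p\,\mathsf x^u\mathsf y^{u'}\omega$ is negligible.* All its lines have the same direction $\nu$. Let $\rho$ be the square root of the sum of the norms of its parameters. Replace each line by its portion between times $\rho$ and $1-\rho$, reparametrized by $[0,1]$. This preserves regularity and adds $\rho\nu$ to both $u$ and $u'$. By (2) and Lemma 4(2), it changes the bracket by $O(\rho)$.

After this replacement, $u/\rho$ and $u'/\rho$ tend to $\mathbf 1$, which is interior to $\sum_i\mathcal C_i$. So we may assume that $u=\sum_iu_i$ and $u'=\sum_iu_i'$, where $u_i,u_i'\in\mathcal C_i$ tend to $0$.

Consider all lines formed by assigning each of the vectors $u_i$, $u_i'$ and the parameters of $\omega$ to one end or the other. At time $t\in(0,1)$, each $u_i$ enters such a line with the nonzero coefficient $1-t$ or $-t$. The cones together span $\mathbb R^d$. By Lemma 4(3), an arbitrarily small change of the $u_i$ within their cones makes all these lines regular. By Lemma 4(1), it suffices to treat that case.

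Expand $\prod_i\mathsf x^{u_i}\mathsf y^{u_i'}$ by (11). Each resulting term has a weight in $\mathcal P$ of degree at most $\deg p+2r$.

- If a term has no $\mathsf d$ factor of a type outside $\mathcal T$, it is negligible by Lemma 16.
- If it has a $\mathsf d$ factor of type $i\notin\mathcal T$, keep one $\mathsf d$ factor of each type in $\mathcal T\cup\{i\}$ and multiply out the rest. The result is negligible by the induction hypothesis.

*Removing the extra factors.* For every integer $M\ge2$, summing a geometric series gives
$$\mathsf d_h=\frac1M\,\mathsf y^{-(M-1)h}\,\mathsf d_{Mh}-\frac1M\sum_{l=1}^{M-1}\mathsf y^{-lh}\,\mathsf d_{lh}\,\mathsf d_h .$$
Suppose that $p\,\mathsf x^u\mathsf y^{u'}\mathsf d_h\mathsf d_{h'}\omega'$ is negligible with constant $C$, where $h$ and $h'$ have the same type. Multiply the identity by $p\,\mathsf x^u\mathsf y^{u'}\omega'$, and perturb $u$ to make the new lines regular. The first term has bracket $O(1/M)$, by Lemma 4(2). The remaining sum has upper limit at most $C\varepsilon$.

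Letting $M\to\infty$ shows that $p\,\mathsf x^u\mathsf y^{u'}\mathsf d_h\omega'$ is negligible. Repeat this until one factor of each type in $\mathcal T$ remains. ∎

*End of the proof of Theorem 7.* Fix $p\in\mathcal P$, and write $G_p(z,\nu)=\int p\,dG_{(z,\nu)}(f)$. Lemma 17 with $\mathcal T=\{i\}$ says that translating a line near the diagonal by a small vector of $\mathcal C_i$ changes $G_p$ by at most $C\varepsilon+o(1)$.

Every small vector is a sum of $2r$ small vectors from the cones $\pm\mathcal C_i$. An arbitrarily small common translation makes the intermediate lines regular. So, in some neighbourhood of the diagonal,
$$|G_p(z,\nu)-G_p(z',\nu)|\le C\varepsilon$$
for all regular pairs, with $C$ independent of $\varepsilon$.

Average over $z'$ against a smooth probability density $\psi$ supported near $0$. The integral on the right of (2) is Lipschitz in $z$, so we may integrate by parts. The average equals
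$$-\iint\nabla\psi(z')\,p(t)f(z'+t\nu)\,dt\,dz',$$
which is continuous in $\nu$. All limit points of $G_p$ at the diagonal thus lie within $C\varepsilon$ of one vector. Since $\varepsilon$ was arbitrary, $G_p$ converges.

Under (a) we have $r=1$, and $\mathcal P$ is dense in $C_0$. The bound on total variation in Lemma 4(2) then gives (b).

Under (c), $\mathcal P$ is dense in $\{p\in C_0:p(\frac12)=0\}$. If $f_1,f_2$ are continuous at $\frac12\mathbf 1$, so are their odd parts. Lemma 4(2) then extends the convergence to all of $C_0$.

Together with Section 5.4 and the remark after Definition 2, this completes the proof. ∎

## 6 Worked examples

### 6.1 Credit in score space

Let $\phi$ be a nondecreasing $C^1$ margin whose gradient does not vanish on the diagonal. Let $R$ have bounded variation and be continuous at $\phi(0)$ and $\phi(\mathbf 1)$. For example, $R$ may be an approval threshold or an unsmoothed ECDF.

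Write $R$ as a difference of nondecreasing functions that are continuous at those two points. Near the diagonal, the level boundaries of the resulting parts of $R\circ\phi$ are level surfaces of $\phi$. So the diagonal is regular, and Theorem 6 gives the uniform limit
$$\int_0^1\frac{\nabla\phi(t\mathbf 1)}{\mathbf 1\cdot\nabla\phi(t\mathbf 1)}\;dR(\phi(t\mathbf 1)).$$

### 6.2 ReLU networks

**Corollary 18.** A continuous piecewise linear function $f$ has an asymptotic value if and only if $f^\circ$ is affine in a neighbourhood of each point of the diagonal, with finitely many exceptions.

*Proof.* Take $f_2=C\sum_ix_i$ with $C$ large. The diagonal splits into finitely many points and open intervals, each inside one face of a polyhedral subdivision for $f^\circ$. On a compact part of such an interval, for small $z$,
$$f^\circ(t\mathbf 1+z)=f^\circ(t\mathbf 1)+h(z),$$
where $h$ is piecewise linear and positively homogeneous. For $p$ supported there and $\nu=\mathbf 1$, formula (2) applied to $f^\circ$ gives $\nabla h(z)\int p$. So (b) forces $h$ to be linear.

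Conversely, under the stated condition the diagonal is regular for $f^\circ$, and Theorem 6 applies. ∎

This explains the first pair of examples in Section 3. The odd part of $\min_ix_i$ is $\frac12(\min_ix_i+\max_ix_i-1)$. It is affine for two variables, and it has a kink along the whole diagonal for three or more.

### 6.3 Classifiers and tree corners

**Corollary 19.** Let $U$ be a semialgebraic upper set whose boundary meets the diagonal at a time $t_0\in(0,1)\setminus\{\frac12\}$. Then $1_U$ has an asymptotic value if and only if the normals $n(y)$ converge as smooth points $y$ tend to $t_0\mathbf 1$. The value is then $(\lim n(y))\cdot\mu$.

*Proof.* The model is continuous at the midpoint. For regular $\ell$ near the diagonal, $G_\ell(1_U^\circ)$ consists of two atoms, near $t_0$ and near $1-t_0$. Each has mass $n(y)/(2n(y)\cdot\nu)$ for some smooth point $y$ near $t_0\mathbf 1$. Every such smooth point is a limit of crossing points of regular lines parallel to the diagonal. So (b) is equivalent to convergence of the normals. ∎

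Consider the tree $f=\prod_{i\le k}1_{x_i\ge q}$ with $k\ge2$ and $0<q<1$. GIG assigns $1/k$ to each of its variables. For $q\ne\frac12$, Corollary 19 shows that there is no asymptotic value.

For $q=\frac12$, a generic line near the diagonal splits the credit for $f^\circ$ almost equally between the first and the last variable to cross $\frac12$. So a uniform limit exists for $k=2$, and does not exist for $k\ge3$.

## 7 Discussion

### 7.1 Comparison with earlier limit theorems

For $C^1$ functions, Theorem 6 is the classical result of Kannai (1966) and Aumann and Shapley (1974). For $d=1$ it is the theorem of Neyman (1981), which rests on his renewal theorem for sampling without replacement (Neyman, 1982). Our proof does not use that theorem. It needs only the approximate comparison (3), which is why it extends to curved boundaries.

Neyman (1988) allows atoms in the case of a single measure. Neyman and Smorodinsky (2004) prove existence for a class of nonsmooth games of several measures when there are infinitely many sufficiently varied atoms. Our results concern the non-atomic case.

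For market games, Hart (1977) shows that an asymptotic value must be a centre of symmetry of the core. Theorem 7 gives a necessary and sufficient condition for all continuous semialgebraic market games of finitely many independent measures, since these are monotone models.

Mertens (1988) and Neyman (2001) construct values on large spaces of nonsmooth games by averaging derivatives near the diagonal against Cauchy distributions. These values exist even for many games with no asymptotic value. Condition (b) identifies when the choice of averaging is immaterial for the odd part.

### 7.2 Comparison with GIG

Consider a $C^1$ ensemble of trees and smooth submodels, and a segment that crosses one split at a time. Theorem 6 shows that GIG is the common limit of the Shapley values of all sufficiently fine partitions. The same holds for credit along the normal at curved monotone boundaries.

At corners the situation differs. Section 6.3 shows that a corner can make the Shapley values depend on the partition at every scale. There the corner rule of GIG cannot be justified as a limit independent of the lift.

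### 7.3 Scope

The equivalence of (a) and (b) makes no assumption at the midpoint. We have not determined whether (c) implies (b) when the monotone parts jump there. In that case our proof gives convergence for those $p\in C_0$ that vanish at $\frac12$.

Theorem 7 uses semialgebraicity through Lemma 13. Networks with sigmoid activations are covered by Theorem 6 when the diagonal is regular, but not by the criterion. We give no rate of convergence.

## 8 Summary

We proved that Shapley values converge to line credit across $C^1$ monotone boundaries, however the inputs are cut. For semialgebraic models, we showed that a limit independent of the cuts exists exactly when the line credit of the odd part converges at the diagonal. This yields explicit tests for ReLU networks and for monotone classifiers, including tree corners.
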